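# A Sharp Computational Threshold for the Hölder Integral Probability Metric on Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hölder integral probability metric (IPM) gives two-sample tests that adapt to the intrinsic dimension of manifold data. It is considered too expensive to evaluate and is usually replaced by a neural network surrogate. We determine when it can be evaluated. Suppose the data lie on a $d$-dimensional manifold of class $C^\gamma$ in $\mathbb R^D$, where $d$ is fixed and $D$ is large. When the order of the IPM satisfies $s\le\gamma+2$, a semidefinite program computes it up to a factor independent of $D$ and of the sample size, without an atlas. When $s>\gamma+2$, no polynomial-time algorithm achieves any constant factor unless the exponential time hypothesis fails, even on curves with a given atlas. For manifolds with bounded reach and volume, the threshold is $s=4$. Above the threshold, testing whether two distributions are close in this metric needs only polynomially many samples but superpolynomial time. The same threshold governs the problem of fitting a smooth function to data.

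*Keywords:* Two-sample testing, Whitney extension, Semidefinite programming, Tensor norms

## 1 Introduction

A two-sample test decides whether two data sets come from the same distribution. In model criticism and in the evaluation of generative models, the two distributions are rarely equal, and one also needs to know how far apart they are. An integral probability metric serves both purposes. It is the largest difference between the two means of a *critic*, as the critic ranges over a function class.

High-dimensional data often lie on a manifold of small dimension. Wang, Chen, Zhao, Liao and Xie (2022) showed that the test based on Hölder critics then has a risk governed by the intrinsic dimension. Its statistic is a supremum over infinitely many functions on an unknown manifold. To make the test practical, they replaced the Hölder class by a class of ReLU networks and proved a comparable statistical guarantee.

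This leaves the computational question open. Maximizing over networks is a nonconvex problem, and their network IPM is only shown to bound the Hölder IPM from above. We ask whether the manifold assumption makes the Hölder IPM computable, by networks or by any other method.

It does so exactly when the critics have at most two more derivatives than the manifold.

### 1.1 Summary of main results

Let $\hat p_n,\hat q_n$ be the empirical distributions of two samples of size $n$ in $\mathbb R^D$, and let $d_s$ be the Hölder IPM of order $s$. We want to approximate $d_s(\hat p_n,\hat q_n)$ in time polynomial in the length of the input. Table 1 lists the results.

| Geometry of the data | Tractable orders | Approximation factor | Hard orders |
|---|---|---|---|
| Arbitrary | $s\le3$ | $O(\log^{\lceil s\rceil}n)$ | $s>3$ |
| Doubling dimension $\kappa$ | $s\le3$ | $O(\kappa^{\lceil s\rceil})$ | $s>3$ |
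| Manifold with bounded reach and volume | $s\le4$ | $O(1)$ | $s>4$ |
| Manifold of class $C^\gamma$ | $s\le\gamma+2$ | $O(1)$ | $s>\gamma+2$ |

*Table 1. "Hard" means that, for suitable fixed geometric constants, the exponential time hypothesis rules out the factor $\exp((\log nD)^{1/10})$ in polynomial time.*

**Semidefinite program.** We attach a Taylor polynomial to each observation and constrain the differences between these polynomials by matrix norms. A Whitney extension theorem with intrinsic constants shows that every feasible point comes from a critic. Conversely, when $s\le\gamma+2$, every critic can be represented on the manifold by polynomials that are only quadratic in the normal directions. Matrix norms are accurate on such polynomials.

**Hardness.** When $s>\gamma+2$, finite differences along the manifold can read third derivatives of the critic in arbitrary normal directions. The IPM then contains the nuclear norm of a three-way tensor. We prove that the value of this norm is hard to approximate.

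**Theorem (informal version of Theorems 1 and 2).** *Assume the exponential time hypothesis. On $C^\gamma$ manifolds of fixed intrinsic dimension and arbitrary ambient dimension, the Hölder IPM of order $s$ can be approximated within a constant factor in polynomial time if and only if $s\le\gamma+2$.*

Thus a neural surrogate is not needed below the threshold. Above it, no efficiently optimizable class of critics has an IPM comparable to $d_s$.

### 1.2 Related work

Manifold two-sample tests are analyzed by Wang et al. (2022) and Cheng and Xie (2021). Tang and Yang (2023) and Chakraborty and Bartlett (2024) give statistical rates for Hölder IPMs on low-dimensional data. Recent computational work treats other discrepancies, such as parametric IPMs (Park and Kim, 2026) and the Wasserstein distance (Jacobs and Phillips, 2026).

Evaluating $d_s$ is dual to fitting a smooth function to data. Fefferman and Klartag (2009) solve the fitting problem up to a factor depending on $D$. Chang (2017) shows that the constant in the extension theorem of Whitney (1934) can be taken polynomial in $D$. Dimension-free results are known for $s\le2$ (Wells, 1973; Le Gruyer, 2009; Azagra et al., 2018). On doubling sets, they are known for Lipschitz and $C^1$ extension (Lee and Naor, 2005; Bruè et al., 2021). Proposition 1 carries the doubling results to every order, using the interpolation formula of Shepard (1968). We know of no earlier dimension-free approximation algorithm for $s>2$, and of no earlier hardness result for the Hölder IPM.

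Computing the tensor nuclear norm to high precision is NP-hard (Friedland and Lim, 2018). Harrow and Montanaro (2013) prove constant-factor hardness of its dual, the injective norm, under the exponential time hypothesis. A constant-factor estimate of a norm does not in general yield one of its dual, so we cannot apply their theorem directly. We use their product test and repetition argument, together with a verifier modeled on Aaronson et al. (2009) and Chen and Drucker (2010). We add witnesses whose local marginals are known in advance. This device comes from zero-knowledge proofs (Dwork et al., 1992; Ishai et al., 2003), and Broadbent and Grilo (2022) used it to prove hardness of a marginal consistency problem.

### 1.3 Roadmap and notations

Section 2 gives definitions and Section 3 states the results. Sections 4–6 contain the proofs, and Section 7 concludes.

We write $|x|$ for the Euclidean norm and $B(x,h)$ for a closed ball. For a $k$-linear form $T$, the *injective norm* $\|T\|$ is the supremum of $|T[v_1,\dots,v_k]|$ over unit vectors. For symmetric $T$ it suffices to take $v_1=\dots=v_k$ (Banach, 1938). The *nuclear norm* is $\|M\|_*=\sup_{\|T\|\le1}\langle M,T\rangle$.

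Throughout, $s>0$ is fixed and $m=\lceil s\rceil-1$. The Taylor polynomial of $f$ at $x$ of degree $m$ is $J_xf$. Constants $c,C>0$ may depend on $s$ and on the parameters of Assumption 1, but never on $n$ or $D$.

## 2 Preliminaries

For a scalar or vector-valued function on a Euclidean space, define
$$
\|f\|_{C^s}=\max\Big\{\max_{k\le m}\sup_x\|\nabla^kf(x)\|,\ \sup_{x\ne y}\frac{\|\nabla^mf(x)-\nabla^mf(y)\|}{|x-y|^{s-m}}\Big\}.
$$

### 2.1 Low-dimensional manifold

**Assumption 1.** Fix $d\ge1$, $\gamma\ge1$, $\varrho\in(0,1]$ and $A\ge1$. The set $\mathcal U\subset\mathbb R^D$ is a compact $d$-dimensional manifold without boundary, covered by at most $A$ balls $B(a_\alpha,\varrho)$. For each $\alpha$ there are a $d$-dimensional subspace $V_\alpha$ and a map $\phi_\alpha:V_\alpha\to V_\alpha^\perp$ with $\|\phi_\alpha\|_{C^\gamma}\le A$ such that
$$
\mathcal U\cap B(a_\alpha,3\varrho)\subset\{a_\alpha+t+\phi_\alpha(t):t\in V_\alpha\}.
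$$

For $\gamma=2$, this is equivalent to a lower bound on the reach together with an upper bound on the volume, with constants independent of $D$ (Federer, 1959; Niyogi et al., 2008).

**Definition 1 (Doubling dimension).** For a set $E$, let $\kappa(E)$ be the least $\kappa\ge1$ such that every ball of $E$ is covered by at most $2^\kappa$ balls of half its radius.

Every finite set with at least two points has $\kappa(E)\le\log_2|E|$. Every $E\subset\mathcal U$ has $\kappa(E)\le C$, since $\mathcal U$ lies in at most $A$ Lipschitz graphs over $\mathbb R^d$.

### 2.2 Discrepancy between distributions

**Definition 2 (Hölder IPM).** For distributions $p,q$ on $\mathbb R^D$,
$$
d_s(p,q)=\sup\Big\{\int f\,\mathrm d(p-q):\ f:\mathbb R^D\to\mathbb R,\ \|f\|_{C^s}\le1\Big\}.
$$

This definition is rotation invariant and does not refer to an atlas. Wang et al. (2022) instead bound the derivatives of the critic in charts. For $s\le\gamma$, with the graph charts of Assumption 1, the two metrics agree up to constants, by the chain rule and a partition of unity. For $s>\gamma$ the chart-based metric depends on the choice of atlas, and our results concern Definition 2.

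### 2.3 Model of computation

Inputs have rational coordinates, and polynomial time refers to their total bit length. Remark 1 treats rounded real observations.

We use the randomized *exponential time hypothesis* (ETH): no bounded-error algorithm decides satisfiability of 3-CNF formulas with $n_0$ clauses in time $2^{o(n_0)}$. This is equivalent to the usual formulation in terms of variables (Impagliazzo et al., 2001).

## 3 Main results

### 3.1 Computing the Hölder IPM when an atlas is not given

A *field* on a set $E$ is a family $P=(P_x)_{x\in E}$ of polynomials on $\mathbb R^D$ of degree at most $m$. Its Whitney norm is
$$
\|P\|_W=\sup_{k\le m,\ x\ne y}\max\Big\{\|\nabla^kP_x(x)\|,\ \frac{\|\nabla^k(P_x-P_y)(x)\|}{|x-y|^{s-k}}\Big\},
\tag{1}
$$
with only the first term present if $E$ is a single point.

We replace the injective norm by a matrix norm. For a symmetric form $T$ of order $k\ge1$, let
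$$
\|T\|_\sharp=\min\big\{\|G\|_{\rm op}:\ G\in\mathbb R^{D\times D^{k-1}},\ T[v,\dots,v]=v^{\mathrm T}G\,v^{\otimes(k-1)}\text{ for all }v\big\}.
$$
For $k=0$, let $\|T\|_\sharp=|T|$. Define $\|P\|_\sharp$ by (1) with this norm in place of $\|\cdot\|$.

Given samples $x_1,\dots,x_n$ and $y_1,\dots,y_n$, let $E$ be the set of observed points. Our statistic is
$$
S_s=\max\Big\{\frac1n\sum_{i=1}^n\big(P_{x_i}(x_i)-P_{y_i}(y_i)\big):\ \|P\|_\sharp\le1\Big\}.
\tag{2}
$$
This is a semidefinite program with $O(n^2D^m)$ variables. It uses no information about $\mathcal U$, $d$ or $\gamma$.

**Theorem 1 (Approximation).** *The value $S_s$ can be computed within a factor $2$ in polynomial time.*

*(a) For arbitrary samples and every $s>0$,*
$$
D^{-(m-2)_+/2}\,d_s(\hat p_n,\hat q_n)\le S_s\le C_s\,\kappa(E)^{m+1}\,d_s(\hat p_n,\hat q_n),
$$
*where $C_s$ depends only on $s$. In particular, $D$ does not appear when $s\le3$.*

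*(b) If the samples lie on a manifold satisfying Assumption 1 and $s\le\gamma+2$, then*
$$
c\,d_s(\hat p_n,\hat q_n)\le S_s\le C\,d_s(\hat p_n,\hat q_n).
$$

The proof is in Section 4.

### 3.2 Hardness with a given atlas

**Theorem 2 (Inapproximability).** *Assume ETH. For every $d\ge1$ and $\gamma\ge1$ there are $\varrho,A$ such that the following holds for all $s>\gamma+2$. No randomized polynomial-time algorithm approximates $d_s(\hat p_n,\hat q_n)$ within a factor*
$$
\exp\big((\log nD)^{1/10}\big)
$$
*for all samples on manifolds satisfying Assumption 1. This remains true if the manifold is a smoothly embedded sphere and its atlas is part of the input.*

The proof is in Section 5. The same arguments settle the fitting problem. For $g:E\to\mathbb R$, let $\|g\|_{C^s(E)}=\inf\{\|F\|_{C^s}:F|_E=g\}$.

**Corollary 1 (Fitting smooth functions).** *For finite subsets $E$ of manifolds satisfying Assumption 1, the norm $\|g\|_{C^s(E)}$ can be approximated within a constant factor in polynomial time if $s\le\gamma+2$. Under ETH, this is impossible for $s>\gamma+2$ on the class of Theorem 2.*

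### 3.3 Consequences for two-sample testing

Let $p,q$ be supported on $\mathcal U$. Consider the null hypothesis $H_0:d_s(p,q)\le\epsilon$, where $\epsilon=0$ gives the classical problem. Put $\sigma=\min\{s,\gamma\}$ and
$$
\delta_n=\begin{cases}n^{-\min\{\sigma/d,\,1/2\}},&d\ne2\sigma,\\ n^{-1/2}\log(2n),&d=2\sigma.\end{cases}
$$
Suppose a statistic $\hat S$ satisfies $K^{-1}d_s(\hat p_n,\hat q_n)\le\hat S\le Kd_s(\hat p_n,\hat q_n)$. Given a level $\eta\in(0,1/2)$, the test $\mathcal T$ rejects when
$$
\hat S>K(\epsilon+\ell_n),\qquad \ell_n=C_1\delta_n+2\sqrt{\log(1/\eta)/n}.
$$

**Theorem 3 (Test properties of $\mathcal T$).** *Under Assumption 1, there is a constant $C_1$ for which the following statements hold.*

- *Risk: The type-I risk is at most $\eta$.*
- *Power: If $\Delta_n:=d_s(p,q)-K^2(\epsilon+\ell_n)-C_1\delta_n>0$, the power is at least $1-\exp(-n\Delta_n^2/4)$.*
- *Computation: If $s\le\gamma+2$, the test based on (2) runs in polynomial time with a constant $K$. If $s>\gamma+2$ and ETH holds, then for no constant $K'$ can an algorithm with sample access distinguish $d_s(p,q)\le\epsilon$ from $d_s(p,q)\ge K'\epsilon$ on the class of Theorem 2, with both risks at most $1/3$, in time polynomial in $D$ and $1/\epsilon$.*

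The exact statistic has $K=1$ for every $s$. It distinguishes distance $\epsilon$ from distance $2\epsilon$ with a number of samples that is polynomial in $1/\epsilon$ and independent of $D$. The obstruction above the threshold is therefore computational.

## 4 Proof of Theorem 1

We use three elementary facts. First, fix a smooth radial function $\chi:\mathbb R^D\to[0,1]$ that equals $1$ on $B(0,1)$ and vanishes outside $B(0,2)$, with the same profile for every $D$. Restricting to lines shows that $\|\nabla^k\chi\|\le C_k$.

Second, restricting to lines also shows that a polynomial $Q$ of bounded degree satisfies
$$
\|\nabla^kQ(x)\|\le Ch^{-k}\sup_{B(x,h)}|Q|.
\tag{3}
$$

Third, if $\|P\|_W\le1$, expanding $P_z-P_{z'}$ at $z$ gives
$$
\|\nabla^k(P_z-P_{z'})(x)\|\le C\big(|x-z|+|x-z'|\big)^{s-k},\qquad k\le m,\ x\in\mathbb R^D.
\tag{4}
$$
This applies to the field $(J_xf)$ whenever $\|f\|_{C^s}\le1$, because Taylor's theorem gives $\|(J_xf)\|_W\le\|f\|_{C^s}$.

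### 4.1 Whitney extension with intrinsic constants

**Lemma 1 (Vol'berg and Konyagin, 1988; Har-Peled and Mendel, 2006).** *There is an absolute constant $c_0$ such that every finite metric space $E$ carries a measure $\mu$, positive at each point, with $\mu(B(z,2h))\le2^{c_0\kappa(E)}\mu(B(z,h))$ for all $z\in E$ and $h>0$.*

**Proposition 1 (Extension).** *For every field $P$ on a finite set $E\subset\mathbb R^D$, there is a function $F$ with $J_zF=P_z$ for all $z\in E$ and*
$$
\|F\|_{C^s}\le C_s\,\kappa(E)^{m+1}\|P\|_W.
$$

*Proof.* Constants in this proof depend only on $s$. Assume $\|P\|_W\le1$. Take $\mu$ from Lemma 1, and put $\kappa_0=c_0\kappa(E)$ and $\beta=4\kappa_0+s+1$. For $x\notin E$, define
$$
w_z(x)=\frac{\mu(z)|x-z|^{-\beta}}{\sum_{z'}\mu(z')|x-z'|^{-\beta}},\qquad G_z(x)=\chi(x-z)P_z(x),\qquad F=\sum_{z\in E}w_zG_z.
$$
Let $\delta=\delta(x)$ be the distance from $x$ to $E$, attained at $z_0$.

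*The weights.* For $k\le m+1$, the $k$-th derivative of $|x-z|^{-\beta}$ has norm at most $C(\beta/\delta)^k|x-z|^{-\beta}$. The denominator of $w_z$ obeys the same relative bound. The quotient rule gives
$$
\|\nabla^kw_z(x)\|\le C(\beta/\delta)^kw_z(x).
\tag{5}
$$

The denominator is at least $\mu(B(z_0,\delta))(2\delta)^{-\beta}$. The points with $2^j\delta\le|x-z|<2^{j+1}\delta$ lie in $B(z_0,2^{j+2}\delta)$. For $j\ge2$, their total weight is therefore at most
$$
2^{\kappa_0(j+2)-\beta(j-1)}\le2^{-(s+1)(j-1)}.
$$
Summing over $j$ gives
$$
\sum_zw_z(x)|x-z|^s\le C\delta^s.
\tag{6}
$$

*Derivatives of $F$.* The derivatives of $G_z$ up to order $m+1$ are bounded by $C$. If $\delta\ge1$, then (5) gives $\|\nabla^kF(x)\|\le C\beta^k$.

If $\delta\le1$, we have
$$
\|\nabla^k(G_z-G_{z_0})(x)\|\le C|x-z|^s\delta^{-k},\qquad k\le m+1.
$$
Indeed, when $|x-z|<1$ both cutoffs equal $1$ near $x$, so (4) applies for $k\le m$ and the left side vanishes for $k=m+1$. When $|x-z|\ge1$, the uniform bounds on $G_z$ suffice.

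Since $F-G_{z_0}=\sum_zw_z(G_z-G_{z_0})$, the Leibniz rule with (5) and (6) yields
$$
\|\nabla^k(F-P_{z_0})(x)\|\le C\beta^k\delta^{s-k},\qquad k\le m+1,\quad 0<\delta\le1.
\tag{7}
$$
Thus $F$ extends to a $C^m$ function with $J_zF=P_z$ on $E$. Its derivatives up to order $m$ are bounded by $C\beta^m$. Off $E$, we also have $\|\nabla^{m+1}F\|\le C\beta^{m+1}\min\{1,\delta\}^{s-m-1}$.

*Hölder continuity.* Let $h=|x-y|$, and assume $\delta(x)\ge\delta(y)$. The uniform bound on $\nabla^mF$ handles $h>1/2$, so let $h\le1/2$.

If $\delta(x)\ge2h$, then $\delta\ge h$ on the segment from $x$ to $y$. Integrating $\nabla^{m+1}F$ gives $\|\nabla^mF(x)-\nabla^mF(y)\|\le C\beta^{m+1}h^{s-m}$.

Otherwise, the points of $E$ nearest to $x$ and $y$ are within $2h$ of them and within $5h$ of each other. The same bound then follows from (7) and (1) with $k=m$. ∎

### 4.2 Critics are quadratic in the normal directions

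Call a polynomial *quadratic modulo* a subspace $V$ if its restriction to every translate of $V^\perp$ has degree at most $2$.

**Lemma 2.** *If $Q$ is quadratic modulo $V$ and $\dim V=b\ge1$, then $\|\nabla^kQ(x)\|_\sharp\le C_kb^{k-2}\|\nabla^kQ(x)\|$ for $k\ge3$.*

*Proof.* The form $T=\nabla^kQ(x)$ vanishes whenever three arguments lie in $V^\perp$. Write $v=t+y$ with $t\in V$ and $y\in V^\perp$. Then
$$
T[v,\dots,v]=\sum_{j=0}^2\binom kj\,T[t^{\otimes(k-j)},y^{\otimes j}].
$$
Expand $k-2$ copies of $t$ in an orthonormal basis $(e_i)$ of $V$. Each $T[t^{\otimes(k-j)},y^{\otimes j}]$ becomes a sum of $b^{k-2}$ terms
$$
(v^{\mathrm T}Hv)\,\langle v,e_{i_1}\rangle\cdots\langle v,e_{i_{k-2}}\rangle,\qquad\|H\|_{\rm op}\le\|T\|.
$$
Such a term is represented by the matrix $H\otimes e_{i_1}^{\mathrm T}\otimes\dots\otimes e_{i_{k-2}}^{\mathrm T}$, whose operator norm is $\|H\|_{\rm op}$. ∎

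The next lemma is the source of the threshold.

**Lemma 3.** *Suppose Assumption 1 holds and $3<s\le\gamma+2$. Put $V=\sum_\alpha V_\alpha$. For every $f$ with $\|f\|_{C^s}\le1$, there is a field $P$ on $\mathcal U$ such that $P_x(x)=f(x)$, $\|P\|_W\le C$, and every $P_x$ is quadratic modulo $V$.*

*Proof.* Let $\chi_\alpha=\chi((\cdot-a_\alpha)/\varrho)$ and $\rho_\alpha=\chi_\alpha\prod_{\alpha'<\alpha}(1-\chi_{\alpha'})$. The $\rho_\alpha$ sum to $1$ on $\mathcal U$. It suffices to construct, for each $g=\rho_\alpha f$, a field that is quadratic modulo $V_\alpha$, and then to add these fields. Note that $\|g\|_{C^s}\le C$.

Use coordinates $(t,y)\in V_\alpha\times V_\alpha^\perp$ centered at $a_\alpha$. For a polynomial $J$, let
$$
\mathcal Q(J,b)(t,y)=\sum_{j=0}^2\frac1{j!}\,\nabla_y^jJ(t,b)[(y-b)^{\otimes j}]
$$
be its second-order expansion in $y$ at $b$. Differentiating in $b$ gives a telescoping sum:
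$$
\nabla_b\mathcal Q(J,b)(t,y)[v]=\tfrac12\nabla_y^3J(t,b)[y-b,\,y-b,\,v].
\tag{8}
$$

For $x=(t_x,\phi_\alpha(t_x))\in\mathcal U\cap B(a_\alpha,3\varrho)$, let $\phi_x$ be the Taylor polynomial of $\phi_\alpha$ at $t_x$ of degree $\lceil\gamma\rceil-1$. Set
$$
R_x(t,y)=\mathcal Q\big(J_xg,\phi_x(t)\big)(t,y),\qquad P_x=J_xR_x.
$$
For other $x\in\mathcal U$, set $P_x=0$.

Both $R_x$ and $P_x$ have degree at most $2$ in $y$, and $P_x(x)=g(x)$. The polynomial $R_x$ has bounded degree and is bounded by $C$ on $B(x,2)$. By (3),
$$
\|\nabla^kP_x(x)\|\le C,\qquad |R_x(z)-P_x(z)|\le C|z-x|^{m+1}\quad\text{for }z\in B(x,2).
\tag{9}
$$

Now take $x,x'\in\mathcal U$ at distance $h$. If $h>\varrho$, the first bound in (9) gives $\|\nabla^k(P_x-P_{x'})(x)\|\le Ch^{s-k}$. If $h\le\varrho$ and one point lies outside $B(a_\alpha,3\varrho)$, both points lie outside the support of $g$, and both polynomials vanish.

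In the remaining case, let $(t,y)\in B(x,h)$. Then
$$
|\phi_x(t)-\phi_{x'}(t)|\le Ch^\gamma,\qquad |y-\phi_x(t)|+|y-\phi_{x'}(t)|\le Ch.
$$
By (4), replacing $J_xg$ by $J_{x'}g$ changes $R_x(t,y)$ by at most $C\sum_{j\le2}h^{s-j}h^j\le Ch^s$. By (8), then replacing $\phi_x(t)$ by $\phi_{x'}(t)$ changes it by at most $Ch^{\gamma+2}$.

Since $s\le\gamma+2$, we obtain $|R_x-R_{x'}|\le Ch^s$ on $B(x,h)$. By (9), the same bound holds for $P_x-P_{x'}$. Finally, (3) gives $\|\nabla^k(P_x-P_{x'})(x)\|\le Ch^{s-k}$. ∎

### 4.3 Proof of Theorem 1

For a symmetric form of order $k$,
$$
\|T\|\le\|T\|_\sharp\le D^{(k-2)_+/2}\|T\|.
\tag{10}
$$
The first inequality follows from the definition, and both are equalities for $k\le1$. For $k\ge2$, take $G$ to be the flattening of $T$. For a unit vector $v$, the tensor $T[v,\cdot,\dots,\cdot]$ consists of $D^{k-2}$ vectors of length at most $\|T\|$, which proves the second inequality.

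Every feasible field in (2) has $\|P\|_W\le1$. Proposition 1 gives the upper bounds in (a) and (b).

Applying (10) to the field $(J_xf)$ gives the lower bound in (a), and also in (b) when $s\le3$. When $3<s\le\gamma+2$, use the field from Lemma 3. Every $P_x$ and every $P_x-P_y$ is quadratic modulo a subspace of dimension at most $Ad$. Lemma 2 and (10) give $\|P\|_\sharp\le C$, which proves the lower bound in (b).

For the running time, write each matrix $G$ as the flattening of its tensor plus a free element of the kernel of symmetrization. The feasible set becomes the unit ball of a maximum of operator norms of explicit linear maps. This norm can be evaluated to any given precision in polynomial time, and the logarithms of the inner and outer radii of its ball are polynomially bounded. The ellipsoid method therefore applies (Grötschel et al., 1988). ∎

**Remark 1 (Rounding).** Suppose real observations are known to accuracy $\zeta\le1$. Move the rounded points to a maximal $8\zeta$-separated subset of them before solving (2). Distances within this subset are comparable to those between the corresponding true points, so its doubling dimension is bounded. By (4), the fields used above still have bounded norm on it, and their values change by $O(\zeta)$. Hence Theorem 1(b) holds with an additive error $O(\zeta^{\min\{s,1\}})$.

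## 5 Proof of Theorem 2

Lemma 4 embeds tensor norms into the Hölder IPM. Lemma 6 and Proposition 2 show that these norms are hard to approximate.

### 5.1 Reading third derivatives from a manifold

Let $D=d+1+3B$ and write $\mathbb R^D=\mathbb R^{d+1}\times(\mathbb R^B)^3$. Denote the standard bases of the last three factors by $(e_i),(e_j'),(e_k'')$. For $s>3$, put
$$
(T_f)_{ijk}=\nabla^3f(0)[e_i,e_j',e_k''].
$$
Given a $B\times B\times B$ tensor $T$, let $f_T(x)=\chi(x)T[y,y',y'']$, where $y,y',y''$ are the last three components of $x$. Then
$$
\|T_f\|\le\|f\|_{C^s},\qquad T_{f_T}=T,\qquad\|f_T\|_{C^s}\le C\|T\|.
\tag{11}
$$

**Lemma 4.** *Let $s>\gamma+2$ and $B\ge2$. In time $B^{O(1)}$, one can construct a smoothly embedded sphere $\mathcal U\subset\mathbb R^D$ with an explicit atlas, and signed measures $\nu_{ijk}$ on $\mathcal U\cap B(0,1)$, such that*
$$
\Big|\int f\,\mathrm d\nu_{ijk}-(T_f)_{ijk}\Big|\le B^{-3}\|f\|_{C^s}\qquad\text{for all }f.
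\tag{12}
$$
*Each $\nu_{ijk}$ has total mass zero, $O(1)$ rational atoms, and integer weights of size $B^{O(1)}$. Assumption 1 holds with $\varrho,A$ depending only on $d,\gamma$.*

*Proof.* Let $e$ be the first basis vector of $\mathbb R^d$. Put $c_j=(-1)^j\binom mj$ and $a=\min\{1,s-2-\gamma\}>0$. For $h\le1$, let $\bar h$ be a power of two in $[h^\gamma/4,h^\gamma]$. For a unit vector $u$, define
$$
L_{h,u}g(x)=\bar h^{-1}\Big(g(x+\bar hu)+\sum_{j=1}^mc_j\,g(x+jhe)\Big).
$$
This is the difference quotient of $g$ in direction $u$, plus $\bar h^{-1}$ times an $m$-th finite difference in direction $e$. The latter difference annihilates polynomials of degree below $m$, so it is at most $Ch^{s-2}\|g\|_{C^{s-2}}$. Since $s-2\ge1+a$, we obtain
$$
\|L_{h,u}g-\partial_ug\|_\infty\le Ch^a\|g\|_{C^{s-2}},\qquad\|L_{h,u}g\|_\infty\le Ch^{-\gamma}\|g\|_\infty.
\tag{13}
$$

Take a small power of two $h_1$ and an integer $b\ge1+2\gamma/a$. Put $h_2=h_1^b$, $h_3=h_2^b$ and $L_l=L_{h_l,u_l}$. Apply (13) successively to $f$, $\partial_{u_3}f$ and $\partial_{u_2}\partial_{u_3}f$. For $\|f\|_{C^s}\le1$, this gives
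$$
\|L_1L_2L_3f-\partial_{u_1}\partial_{u_2}\partial_{u_3}f\|_\infty\le C\big(h_1^a+h_1^{-\gamma}h_2^a+h_1^{-\gamma}h_2^{-\gamma}h_3^a\big)\le Ch_1^a.
$$

Give each triple $(i,j,k)$ its own base point $z$ among the first $B^3$ multiples of $3mh_1e$. Take $(u_1,u_2,u_3)=(e_i,e_j',e_k'')$ and define $\nu_{ijk}$ by $\int f\,\mathrm d\nu_{ijk}=L_1L_2L_3f(z)$. Since $\nabla^3f$ is Hölder of order $a$, the error in (12) is at most $C(B^3h_1)^a$. Thus (12) holds for a sufficiently small $h_1=B^{-O(1)}$. The weights have the stated properties because $\sum_{j=0}^mc_j=0$ and each $\bar h_l^{-1}$ is an integer.

It remains to place the atoms on a manifold. They are the points
$$
z+\sum_{l=1}^3\big(j_lh_le+\mathbf 1\{j_l=0\}\,\bar h_lu_l\big),\qquad 0\le j_1,j_2,j_3\le m.
$$
Fix a smooth function $\psi$ on $\mathbb R^d$ that equals $1$ on $B(0,1/4)$ and vanishes outside $B(0,1/2)$. We may assume $8mh_{l+1}\le h_l$. The atoms then lie on the graph of
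$$
t\longmapsto\sum_{l=1}^3\ \sum_{j_1,\dots,j_{l-1}=0}^m\bar h_l\,\psi\Big(\frac{t-z-\sum_{l'<l}j_{l'}h_{l'}e}{h_l}\Big)u_l.
$$
Indeed, at a given atom the level-$l$ bump with matching indices $j_1,\dots,j_{l-1}$ has value $\mathbf 1\{j_l=0\}$, and the other bumps of that level vanish.

Let $\phi$ be the sum of these maps over all triples. Different triples have disjoint supports, as do different bumps of the same level. Every term has bounded $C^\gamma$ norm because $\bar h_l\le h_l^\gamma$. Therefore $\|\phi\|_{C^\gamma}\le C(d,\gamma)$.

Fix a smoothly embedded sphere in $\mathbb R^{d+1}$ that coincides with $\mathbb R^d\times\{0\}$ inside the unit ball. Replace this flat part by the graph of $\phi$. For small $h_1$, the modification is confined to an arbitrarily small ball at the origin. The graph chart and a fixed atlas of the unchanged part verify Assumption 1. ∎

### 5.2 Constraint systems with known local marginals

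Constants in this subsection and the next are absolute.

**Lemma 5 (Quasilinear PCP theorem; Dinur, 2007).** *There are constants $\epsilon_0>0$ and $\Delta$, and a polynomial-time map from 3-CNF formulas with $n_0$ clauses to 3-CNF formulas with $n_0(\log n_0)^{O(1)}$ clauses, with the following properties. Each variable occurs in at most $\Delta$ clauses of the image. A satisfiable formula has a satisfiable image. For an unsatisfiable formula, every assignment violates at least an $\epsilon_0$ fraction of the clauses of the image.*

**Lemma 6.** *From a 3-CNF formula with $n_0$ clauses, one can construct in polynomial time a constraint system on $N$ bits, where $n_0\le N\le n_0(\log n_0)^{O(1)}$. Each constraint involves at most $7$ bits, and the bits are partitioned into blocks of bounded size. Moreover:*

*(i) If the formula is unsatisfiable, every string violates at least $cN$ constraints that involve pairwise disjoint sets of bits.*

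*(ii) Given a set $S$ with at most $28$ bits in each block, one can compute a distribution $\pi_S$ on $\{0,1\}^S$ in time $2^{O(|S|)}N^{O(1)}$. If the formula is satisfiable, there is a random string $Z$ that satisfies all constraints and has marginal $\pi_S$ on every such $S$.*

*Proof.* Apply Lemma 5, and work modulo $2$. Replace each variable by a sum of $L=29+3\cdot28^2\Delta$ new bits, called its *shares*. The shares of one variable form a block. The indicator that a clause is violated is then a sum of at most $(L+1)^3$ monomials in the shares, each of degree at most $3$.

For each clause, take a square grid graph with $(L+1)^2$ vertices on a side. Label distinct vertices by these monomials, and label the other vertices by $0$. Introduce one bit for each edge. The edge bits of one grid form a block. At each vertex, require the sum of the incident edge bits to equal the label. Such a constraint involves at most $4+3$ bits.

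On a connected graph, these equations have a solution exactly when the labels sum to zero. Here this means that the clause is satisfied. Each bit occurs in boundedly many constraints, so Lemma 5 and a greedy selection give (i).

For (ii), fix a satisfying assignment. Choose the shares of each variable independently and uniformly, subject to their sum. Given the shares, choose an independent uniform solution on each grid. This defines $Z$.

Remove the edges belonging to $S$ from one grid. At most $28$ rows and $28$ columns are damaged. All undamaged rows and columns lie in a single component, which we call the main component. At most $28^2$ vertices lie outside it.

Values on the removed edges extend to a solution exactly when, for each component, the values on its boundary edges and its labels have the same sum. The number of extensions is the same whenever it is nonzero. The equation of the main component follows from the others, because all labels sum to zero. Thus, given the shares, the removed edge bits are uniform subject to equations involving only labels outside the main component.

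Collect the shares that belong to $S$ or occur in these labels. There are $O(|S|)$ of them, and at most $28+3\cdot28^2\Delta<L$ belong to any one variable. They are therefore independent uniform bits.

Define $\pi_S$ by drawing these shares uniformly, and then drawing the edge bits in $S$ uniformly subject to the equations of the non-main components. These equations are always solvable, since each grid is connected. This definition does not use a satisfying assignment. It can be evaluated by enumeration in the stated time, and it gives the marginal of $Z$ when the formula is satisfiable. ∎

### 5.3 Hardness of tensor norms

Let $\mathbb H=(\mathbb C^2)^{\otimes N}$. On $\mathbb H\otimes\mathbb H$, let $F_i$ exchange the two copies of the $i$-th factor, and put $\Pi=\prod_{i=1}^N(I+F_i)/2$. A *product vector* in $\mathbb H$ is a tensor product of $N$ unit vectors.

**Lemma 7 (Product test; Harrow and Montanaro, 2013).** *There is an absolute constant $c>0$ such that every unit vector $u\in\mathbb H$ satisfies*
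$$
\langle u\otimes u,\Pi(u\otimes u)\rangle\le1-c\Big(1-\max_{\varphi\ \mathrm{product}}|\langle u,\varphi\rangle|^2\Big).
$$

**Proposition 2.** *Given a sufficiently large 3-CNF formula, let $N$ be as in Lemma 6. In time $\exp(O(N^{0.97}))$, one can compute rational $B\times B\times B$ tensors $M$ and $T$, with $|M_{ijk}|\le1$, such that:*

*(i) if the formula is satisfiable, then $\|M\|_*\le1$ and $\langle M,T\rangle\ge1/2$;*

*(ii) if it is unsatisfiable, then $\|T\|\le\exp(-cN^{1/10})$.*

*Proof.* **Step 1: a test that reveals few bits.** Choose a rational point $(a,b)$ on the unit circle, with $O(\log N)$ bits, such that $\lambda=b^2$ lies between $C_0N^{-1/7}$ and $2C_0N^{-1/7}$. The constant $C_0$ is fixed below. For $z\in\{0,1\}$, define
$$
\varphi_z=\big(a,(-1)^zb\big),\qquad \xi_z=\big(b,(-1)^za\big),\qquad E_z=\tfrac12\xi_z\xi_z^{\mathrm T},\qquad E_\bot=I-E_0-E_1.
$$
Since $E_0+E_1=\operatorname{diag}(\lambda,1-\lambda)$, all three matrices are positive semidefinite. A unit vector $\varphi\in\mathbb C^2$ thus defines probabilities $\langle\varphi,E_\omega\varphi\rangle$ on the outcomes $\omega\in\{0,1,\bot\}$. Call the bit *revealed* if its outcome is not $\bot$.

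For $\varphi_z$, the outcome $1-z$ has probability zero and the outcome $z$ has probability $2\lambda(1-\lambda)$. For an arbitrary unit vector, at least one of the outcomes $0,1$ has probability at least $\lambda/2$.

Call $\omega\in\{0,1,\bot\}^N$ *accepted* if it reveals at most $4\lambda N$ bits and violates no constraint whose bits are all revealed. Put
$$
W=\sum_{\omega\ \mathrm{accepted}}\ \bigotimes_{i=1}^NE_{\omega_i},\qquad Q=\tfrac12(\Pi+W\otimes I).
$$
These are real matrices with spectrum in $[0,1]$.

Suppose $z$ satisfies all constraints, and let $\psi_z=\bigotimes_i\varphi_{z_i}$. Then $\Pi$ fixes $\psi_z\otimes\psi_z$, and rejection can occur only because too many bits are revealed. Chebyshev's inequality gives
$$
\langle\psi_z\otimes\psi_z,Q(\psi_z\otimes\psi_z)\rangle\ge1-(\lambda N)^{-1}.
\tag{14}
$$

**Step 2: unsatisfiable formulas.** Let $\varphi$ be any product vector. For each $i$, choose an outcome $z_i\in\{0,1\}$ of probability at least $\lambda/2$. By Lemma 6(i), $z$ violates $cN$ constraints on disjoint sets of bits. Each is revealed with these values with probability at least $(\lambda/2)^7$, independently of the others. For large $C_0$, it follows that
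$$
\langle\varphi,W\varphi\rangle\le\exp\big(-cN(\lambda/2)^7\big)\le\tfrac12.
\tag{15}
$$

For a positive semidefinite operator $Q'$ on a tensor product of two spaces, let $h(Q')$ be the maximum of $\langle u\otimes v,Q'(u\otimes v)\rangle$ over complex unit vectors. We claim that $h(Q)\le1-c$.

Suppose $u,v$ give a value at least $1-\theta$. Then both $\langle u,Wu\rangle$ and $\langle u\otimes v,\Pi(u\otimes v)\rangle$ are at least $1-2\theta$. Vectors in the range of $\Pi$ are invariant under exchanging the two copies of $\mathbb H$, so $(1+|\langle u,v\rangle|^2)/2\ge1-2\theta$. After changing a phase, $|u-v|\le C\theta^{1/2}$. Lemma 7 then gives a product vector within $C\theta^{1/4}$ of $u$. For a small absolute constant $\theta$, this contradicts (15).

**Step 3: repetition.** On $\mathbb C^2\otimes\mathbb C^2$, the symmetric projector equals $3\int\varphi\varphi^*\otimes\varphi\varphi^*\,\mathrm d\varphi$, where $\varphi$ is a uniform unit vector. Hence $Q=\sum_jX_j\otimes Y_j$ for some positive semidefinite $X_j,Y_j$.

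As observed by Harrow and Montanaro, this implies $h(Q\otimes Q')\le h(Q)h(Q')$, where the first factors of the two operators are grouped together, as are the second factors. To see this, take unit vectors $u,v$ on the enlarged spaces. The partial traces
$$
\rho_j=\operatorname{tr}_{\mathbb H}[(X_j\otimes I)uu^*],\qquad\rho_j'=\operatorname{tr}_{\mathbb H}[(Y_j\otimes I)vv^*]
$$
are positive semidefinite. The value at $u,v$ is
$$
\sum_j\operatorname{tr}[Q'(\rho_j\otimes\rho_j')]\le h(Q')\sum_j\operatorname{tr}\rho_j\operatorname{tr}\rho_j'=h(Q')\operatorname{tr}[Q(\rho\otimes\rho')]\le h(Q')h(Q).
$$
Here $\rho,\rho'$ are the reductions of $uu^*,vv^*$ to $\mathbb H$.

Take $r=\lceil N^{1/10}\rceil$ and define the real trilinear form
$$
T_0[u,v,w]=\langle w,Q^{\otimes r}(u\otimes v)\rangle.
$$
The spectrum of $Q^{\otimes r}$ lies in $[0,1]$, so $\|T_0\|\le h(Q^{\otimes r})^{1/2}$. For an unsatisfiable formula, this is at most $(1-c)^{r/2}$.

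**Step 4: truncation.** Index the standard basis of $\mathbb H^{\otimes r}$ by subsets $S$ of the $rN$ bits in $r$ copies of the constraint system. Call $S$ *good* if $|S|\le N^{0.96}$ and $S$ has at most $7$ bits in each block of each copy. There are at most $\exp(N^{0.97})$ good sets for large $N$.

Let $T$ be the restriction of $T_0$ to good indices in its first two arguments and to pairs of good indices in its third. Pad it with zeros to a cubic format. Restriction does not increase the injective norm, which proves (ii).

Each entry of $W$ is a sum of at most $(2N+1)^{4\lambda N}$ explicit products, and each entry of $\Pi$ is a single product. Thus $T$ can be computed in the stated time.

**Step 5: the moment tensor.** Suppose the formula is satisfiable. Concatenate $r$ independent copies of the string in Lemma 6(ii) into a string $Z$, and let $\Psi=\bigotimes_i\varphi_{Z_i}$. Its coordinates are
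$$
\Psi_S=a^{rN-|S|}\,b^{|S|}\,(-1)^{\sum_{i\in S}Z_i}.
$$
Let $\Psi'$ be its restriction to good sets, and define
$$
M=\mathbb E\big[\Psi'\otimes\Psi'\otimes(\Psi'\otimes\Psi')\big].
$$
Since $|\Psi'|\le1$, we have $\|M\|_*\le1$.

Each entry of $M$ depends on the marginal of $Z$ on a union of four good sets. Such a union has at most $28$ bits per block. We can therefore compute $M$ from the distributions $\pi_S$ in the stated time, without knowing a satisfying assignment. For an unsatisfiable formula, define $M$ by the same computation. In both cases its entries lie in $[-1,1]$.

Finally, $|\Psi-\Psi'|^2$ is the probability that a random set, containing each bit independently with probability $\lambda$, is not good. A union bound and Markov's inequality give
$$
|\Psi-\Psi'|^2\le CrN\lambda^8+rN\lambda/N^{0.96}=o(1).
$$
By (14), in the satisfiable case,
$$
\langle M,T\rangle\ge\big(1-(\lambda N)^{-1}\big)^r-o(1)\ge\tfrac12.
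$$
This proves (i). ∎

### 5.4 Proof of Theorem 2

Given a formula, compute $M$ and $T$ from Proposition 2. If $\langle M,T\rangle<1/2$, declare the formula unsatisfiable. Otherwise, $\|M\|_*\le1$ for a satisfiable formula and $\|M\|_*\ge\frac12\exp(cN^{1/10})$ for an unsatisfiable one.

Round the entries of $M$ toward zero to multiples of $B^{-3}$, obtaining $M'$. With the measures of Lemma 4, put $\nu=\sum M'_{ijk}\nu_{ijk}$. For $\|f\|_{C^s}\le1$, the rounding and (12) each contribute an error of at most $1$, so $|\int f\,\mathrm d\nu-\langle M,T_f\rangle|\le2$. By (11),
$$
c\|M\|_*-2\le\sup_{\|f\|_{C^s}\le1}\int f\,\mathrm d\nu\le\|M\|_*+2.
$$

The measure $B^3\nu$ has integer weights and total mass zero. List its positive and negative atoms, with multiplicity, as two samples. Add $3B^3$ copies of one common point of $\mathcal U$ to both. The samples have the same size $n=B^{O(1)}$, and $\hat p_n-\hat q_n=B^3\nu/n$. With $\epsilon=3B^3/n$, we obtain
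$$
d_s(\hat p_n,\hat q_n)\ \begin{cases}\le\epsilon,&\text{if the formula is satisfiable},\\ \ge\epsilon\exp(cN^{1/10}),&\text{otherwise}.\end{cases}
\tag{16}
$$

Since $\log(nD)=O(N^{0.97})$, the factor in the theorem is $\exp(O(N^{0.097}))$. An approximation within this factor separates the two cases of (16). A polynomial-time algorithm would then decide satisfiability in time $\exp(O(N^{0.97}))=2^{o(n_0)}$, contradicting ETH. The reduction also constructs the atlas, so it can be supplied to the algorithm. ∎

## 6 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* If $\|f\|_{C^s}\le1$, each function $t\mapsto f(a_\alpha+t+\phi_\alpha(t))$ has $C^\sigma$ norm at most $C$. The entropy bound for Hölder balls (van der Vaart and Wellner, 1996, Theorem 2.7.1) shows that the critics restricted to $\mathcal U$ have sup-norm metric entropy at most $Cu^{-d/\sigma}$ at radius $u$. Dudley's truncated entropy integral then gives
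$$
\mathbb E R\le C_1\delta_n,\qquad R:=d_s(\hat p_n,p)+d_s(\hat q_n,q).
$$
This is the argument used for the Hölder test by Wang et al. (2022).

Changing one observation changes $R$ by at most $2/n$. McDiarmid's inequality gives
$$
\Pr\{R\ge C_1\delta_n+t\}\le e^{-nt^2/4}.
$$
Also, $|d_s(\hat p_n,\hat q_n)-d_s(p,q)|\le R$. Under $H_0$, rejection forces $R>\ell_n$. Under the alternative, acceptance forces $R\ge C_1\delta_n+\Delta_n$. These two implications prove the risk and power bounds.

The positive statement on computation is Theorem 1(b). For the negative statement, take $p,q$ to be the two explicit distributions in (16). They can be sampled efficiently, and $D$ and $1/\epsilon$ are at most $B^{O(1)}$. A test with the stated running time would again decide satisfiability in time $2^{o(n_0)}$. ∎

*Proof of Corollary 1.* For $s\le\gamma+2$, Proposition 1, Lemmas 2 and 3, and (10) show that $\|g\|_{C^s(E)}$ is comparable to the value of the semidefinite program
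$$
\min\{\|P\|_\sharp:\ P_x(x)=g(x)\text{ for all }x\in E\}.
$$
It is solved as in Section 4.3.

For $s>\gamma+2$, take $T$ from Proposition 2. Let $E$ be the set of atoms in Lemma 4, and let $g=f_T|_E$. By (11), $\|g\|_{C^s(E)}\le C\|T\|$.

If $F$ is any extension of $g$, apply (12) to $F-f_T$, which vanishes on $E$. Bounding the injective norm by the Frobenius norm gives
$$
\|T_F-T\|\le B^{-3/2}\big(\|F\|_{C^s}+C\|T\|\big).
$$
For large $B$, this implies $\|T\|\le3\|F\|_{C^s}$. Hence $\|g\|_{C^s(E)}$ is comparable to $\|T\|$. The latter is at least $1/2$ for satisfiable formulas and at most $\exp(-cN^{1/10})$ otherwise. A constant-factor polynomial-time algorithm would contradict ETH. ∎

## 7 Conclusion and Additional Discussions

Low intrinsic dimension makes the Hölder IPM statistically accessible at every order. Assuming ETH, it makes the metric computationally accessible only up to order $\gamma+2$. Up to that order, one semidefinite program gives a constant-factor approximation without an atlas. Beyond it, neither an atlas nor a different parameterization of the critics helps.

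**Scope of the lower bound.** Theorems 2 and 3 concern measuring the distance and testing with a positive tolerance. They do not rule out efficient consistent tests of the exact hypothesis $p=q$, which can use a stronger metric such as the Wasserstein distance.

**Constants and running time.** The factor in Theorem 1(a) is polynomial in the doubling dimension. The factor in Theorem 1(b) depends on the number of charts, which can be exponential in $d$. We do not know whether this dependence can be made polynomial, or whether (2) can be solved in time nearly linear in $n$.

## References

Aaronson, S., Beigi, S., Drucker, A., Fefferman, B. and Shor, P. (2009). The power of unentanglement. *Theory Comput.* 5.

Azagra, D., Le Gruyer, E. and Mudarra, C. (2018). Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.* 274.

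Banach, S. (1938). Über homogene Polynome in $(L^2)$. *Studia Math.* 7.

Broadbent, A. and Grilo, A. B. (2022). QMA-hardness of consistency of local density matrices with applications to quantum zero-knowledge. *SIAM J. Comput.* 51.

Bruè, E., Di Marino, S. and Stra, F. (2021). Linear Lipschitz and $C^1$ extension operators through random projection. *J. Funct. Anal.* 280.

Chakraborty, S. and Bartlett, P. L. (2024). On the statistical properties of generative adversarial models for low intrinsic data dimension. arXiv:2401.15801.

Chang, A. (2017). The Whitney extension theorem in high dimensions. *Rev. Mat. Iberoam.* 33.

Chen, J. and Drucker, A. (2010). Short multi-prover quantum proofs for SAT without entangled measurements. arXiv:1011.0716.

Cheng, X. and Xie, Y. (2021). Kernel two-sample tests for manifold data. arXiv:2105.03425.

Dinur, I. (2007). The PCP theorem by gap amplification. *J. ACM* 54.

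Dwork, C., Feige, U., Kilian, J., Naor, M. and Safra, M. (1992). Low communication 2-prover zero-knowledge proofs for NP. *CRYPTO*.

Federer, H. (1959). Curvature measures. *Trans. Amer. Math. Soc.* 93.

Fefferman, C. and Klartag, B. (2009). Fitting a $C^m$-smooth function to data I. *Ann. of Math.* 169.

Friedland, S. and Lim, L.-H. (2018). Nuclear norm of higher-order tensors. *Math. Comp.* 87.

Grötschel, M., Lovász, L. and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Har-Peled, S. and Mendel, M. (2006). Fast construction of nets in low-dimensional metrics and their applications. *SIAM J. Comput.* 35.

Harrow, A. W. and Montanaro, A. (2013). Testing product states, quantum Merlin–Arthur games and tensor optimization. *J. ACM* 60.

Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have strongly exponential complexity? *J. Comput. System Sci.* 63.

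Ishai, Y., Sahai, A. and Wagner, D. (2003). Private circuits: securing hardware against probing attacks. *CRYPTO*.

Jacobs, P. M. and Phillips, J. M. (2026). Optimizing computational-statistical runtime for Wasserstein distance estimation. arXiv:2605.20122.

Lee, J. R. and Naor, A. (2005). Extending Lipschitz functions via random metric partitions. *Invent. Math.* 160.

Le Gruyer, E. (2009). Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space. *Geom. Funct. Anal.* 19.

Niyogi, P., Smale, S. and Weinberger, S. (2008). Finding the homology of submanifolds with high confidence from random samples. *Discrete Comput. Geom.* 39.

Park, Y. and Kim, Y. (2026). A nonparametric two-sample test using a parametric integral probability metric. arXiv:2606.16941.

Shepard, D. (1968). A two-dimensional interpolation function for irregularly-spaced data. *Proc. ACM National Conference*.

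Tang, R. and Yang, Y. (2023). Minimax rate of distribution estimation on unknown submanifolds under adversarial losses. *Ann. Statist.* 51.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Vol'berg, A. L. and Konyagin, S. V. (1988). On measures with the doubling condition. *Math. USSR-Izv.* 30.

Wang, J., Chen, M., Zhao, T., Liao, W. and Xie, Y. (2022). A manifold two-sample test study: integral probability metric with neural networks. arXiv:2205.02043.

Wells, J. C. (1973). Differentiable functions on Banach spaces with Lipschitz derivatives. *J. Differential Geom.* 8.

Whitney, H. (1934). Analytic extensions of differentiable functions defined in closed sets. *Trans. Amer. Math. Soc.* 36.
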